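# The Limits of Amplification of Weak Learning for Constant-Depth Oracle Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boneh, Lipton and Szemerédi asked whether weak learning under the uniform distribution implies strong learning for DNF formulae, $AC^0$, $NC^1$ and $NC$. The XOR Theorem settles the last two cases. We show that in the first two the answer is negative relative to an oracle shared by the circuits and the learner.

The bounds are tight. Relative to every oracle, a weak learner for $AC^0$ gives error $\varepsilon$ on circuits of size $s$ in time $s^{O(1)}2^{O(\varepsilon^{-\delta})}$, for each fixed $\delta>0$. We prove that no relativizing method can replace $\delta$ by a function tending to zero, or reach error $(\log n)^{-\omega(1)}$ in polynomial time. For DNF formulae with oracle gates at the inputs, even a constant advantage can require exponential time. The lower bounds hold on infinitely many input lengths, against learners with membership queries and advice. The questions without an oracle remain open.

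## 1 Introduction

The problem studied in [BL93, BLS] is whether a class that is weakly learnable under the uniform distribution must be strongly learnable under that distribution. Their method applies to classes closed under the XOR of polynomially many copies of a function. Two of the four classes named in [BLS], polynomial-size DNF and $AC^0$, lack this closure. In this paper we determine how far relativizing methods can go for these classes. We begin with the circuit model.

**Definition 1** *An* oracle *is a function $O:\{0,1\}^*\to\{0,1\}$. An $O$-circuit uses constants, NOT gates, unbounded fan-in AND and OR gates, and $O$-gates, which output $O(w)$ on input $w$. Size counts gates and wires. NOT gates do not count toward depth. The class $AC^0[O]$ consists of $O$-circuits of polynomial size and constant depth.*

*A* feature *is a variable, or one $O$-gate applied to literals and constants. The class $\mathcal F_d[O]$ consists of polynomial-size, depth-$d$ circuits of AND, OR and NOT gates whose inputs are features.*

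Thus $\mathcal F_2[O]$ consists of DNF and CNF formulae over features. In $AC^0[O]$ the oracle gates may be nested and may have any polynomial fan-in.

A *learner* receives the number of variables $n$, a size bound $s\ge n$, access to $O$, and uniformly random labeled examples. It outputs an $O$-circuit, of any depth, which must have the required error with probability at least $2/3$. A *weak learner* runs in time $s^{O(1)}$ and has error at most $\frac12-s^{-O(1)}$. For $AC^0[O]$, the algorithm and its exponents may depend on the depth.

Our lower bounds apply to *assisted learners*. These may also make membership queries and receive advice depending on $O$ and $n$. The length of the program and advice counts toward the running time.

Write $f_m$ for the XOR of $m$ copies of $f$ on disjoint variables. We use the following known form of Yao's XOR Theorem [Yao82].

**Theorem 2 ([IJKW10, PT26])** *There is a constant $c$ with the following property. Let $\gamma\le\frac14$ and $m\ge c\log(1/\gamma)/\varepsilon$. Given random examples of $f$ and a circuit $C$ with $\Pr[C=f_m]\ge\frac12+\gamma$, one can find, with high probability, a circuit with error at most $\varepsilon$ for $f$. The time is polynomial in $|C|,n,m,1/\gamma$, and $C$ is used only as a black box.*

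Together with the standard circuits for parity, this gives an easy upper bound.

**Proposition 3** *The following hold for every oracle $O$.*

1. *If $AC^0[O]$ has a weak learner, then for every fixed $\delta>0$ it is learnable to error $\varepsilon$ in time $s^{O(1)}2^{O(\varepsilon^{-\delta})}$.*
2. *If $d\ge3$ and $\mathcal F_d[O]$ has a weak learner, then features are learnable to error $\varepsilon$ in time $s^{O(1)}2^{O(\varepsilon^{-1/(d-2)})}$.*

Our main results show that both parts are optimal. Throughout, $\ell(n)$ is integer valued and logarithms are to base 2.

**Theorem 4** *Suppose $\log n=o(\ell(n))$ and $1/n\le\varepsilon(n)\le\ell(n)^{-\omega(1)}$. There is an oracle $O$ such that:*

*(a) For every constant $k$, the class $AC^0[O]$ is learnable in polynomial time to error $1/\log^k s$.*

*(b) For infinitely many $n$, no assisted learner running in time $2^{\ell(n)/10}$ learns all features of size at most $4n$ to error $\varepsilon(n)$.*

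With $\ell=\lceil\log^2n\rceil$, the theorem shows that inverse polylogarithmic error is the exact limit of relativizing amplification in polynomial time. With $\varepsilon=1/n$, it shows that strong learning can require time $2^{n^{\delta(n)}}$ for any prescribed $\delta(n)\to0$.

**Theorem 5** *Fix $d\ge2$. Suppose $\log n=o(\ell(n))$ and $\ell(n)\le n$, and put $\varepsilon(n)=1/(8\ell(n)^{d-2})$. There is an oracle $O$ such that $\mathcal F_d[O]$ has a weak learner, and statement (b) of Theorem 4 holds.*

For $d\ge3$ the lower bound is $2^{\Omega(\varepsilon^{-1/(d-2)})}$. For DNF formulae, taking $\ell=n$ gives an exponential lower bound at constant error.

One might hope to do better when the hypotheses themselves have constant depth. Their mistakes can then be computed within the class and used in later calls to the weak learner. In polynomial time the same limit still applies.

**Theorem 6** *Suppose $1/n\le\varepsilon(n)\le(\log n)^{-\omega(1)}$. There is an oracle for which statement (a) of Theorem 4 holds with hypotheses of depth $O(d)$ for targets of depth $d$, while every polynomial-time assisted learner fails, for infinitely many $n$, to learn some feature of size at most $4n$ to error $\varepsilon(n)$.*

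We do not settle the questions without an oracle. A negative answer there would imply $P\ne NP$. For $AC^0$ it would also refute the cryptographic assumption of [Kha93].

Boosting for a fixed distribution is known when the weak learner is agnostic [KK09, Fel10]. Prairie and Tan [PT26] reduce the closure needed in [BL93] to $O(\log(1/\gamma)/\varepsilon)$ copies, and observe that this covers $AC^0$ at constant error.

The closest negative results are those of Viola [Vio05] and Lu, Tsai and Wu [LTW05]. They use the low sensitivity of constant-depth circuits to rule out black-box hardness amplification by a shallow encoding, and we borrow that idea. A learning separation requires more. One efficient algorithm must learn every circuit in the class, including circuits that depend on the oracle and circuits that query the part of it used by the learner. We handle the first difficulty by presampling [Unr07, CDGS18]. For the second we use chains of adaptive queries, a familiar way to separate depth from time relative to an oracle [Wil87].

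Section 2 gives the combinatorial lemma behind the construction. Section 3 constructs the oracle, and Section 4 proves Theorems 4–6. Section 5 proves Proposition 3 and draws two consequences.

## 2 The Main Lemma

The main lemma of [BLS] finds one nearly uniform coordinate in a dense subset of a product space. We need to control adaptive queries inside a much sparser subset. The following statement is a form of the density-restoring argument of [GLMWZ16, CDGS18].

Consider finitely many independent random variables with finite ranges. A partial assignment $\pi$ fixes $|\pi|$ of them. Each query of a decision tree reads one whole variable.

**Lemma 7** *Let $\Pr[\mathcal E]\ge e^{-S}$, let $T\ge1$ and let $\theta>0$. There is a partial assignment $\pi$, with $|\pi|\le ST/\theta$ and $\Pr[\mathcal E,\pi]>0$, such that*

$$\Pr[B\mid\mathcal E,\pi]\le e^\theta\Pr[B\mid\pi]$$

*for every event $B$ decided by a randomized decision tree of depth $T$.*

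**Proof** Among partial assignments of positive probability, choose $\pi$ to maximize $\Pr[\mathcal E\mid\pi]e^{-\theta|\pi|/T}$. Comparison with the empty assignment shows that the maximum is at least $e^{-S}$. This gives the bound on $|\pi|$.

Fix the coins of the tree, and let $\sigma$ be the assignment along a path with $\Pr[\sigma\mid\pi]>0$. Since $|\sigma|\le T$, maximality gives $\Pr[\mathcal E\mid\pi,\sigma]\le e^\theta\Pr[\mathcal E\mid\pi]$. By Bayes' rule, $\Pr[\sigma\mid\mathcal E,\pi]\le e^\theta\Pr[\sigma\mid\pi]$. Sum over accepting paths and average over the coins. □

The tree in the lemma may depend on $\pi$.

## 3 Construction of the Oracle

The hard targets are rows of a random table. A noisy copy of the table is available to the learner, but only through long chains of queries.

In Theorems 4 and 5 we have $\ell\le n$ and $\varepsilon\le\frac18$ for large $n$, and $1/\varepsilon=2^{o(\ell)}$. Choose large lengths $n_1<n_2<\cdots$ and write $\ell_j=\ell(n_j)$, $\varepsilon_j=\varepsilon(n_j)$. Let the lengths grow fast enough that $\ell_{j+1}>\ell_j$ and $n_{j+1}\ge4^{\ell_j}$.

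For each string $w$ of length $2\ell_j$, independently choose a uniform bit $g(w)$. Obtain $\tilde g(w)$ by flipping it with probability $\nu_j=2\varepsilon_j$. These entries form *table $j$*. On all other strings $g$ and $\tilde g$ are zero. Let $A$ be the satisfiability problem for circuits with $\tilde g$-gates, which is complete for $NP^{\tilde g}$.

The oracle stores its information in *cells*. Each cell has an independent, uniformly random password.

* For each string $q$ there is a *tree cell*, with password $p_q$ of length $|q|$. Its content is $(p_{q0},p_{q1},A(q))$.
* For each $j$ and $i\in\{0,1\}^{\ell_j}$ there is a *row cell*, with password of length $n_j$. Its content is the row $(g(iy))_{y\in\{0,1\}^{\ell_j}}$.

A query concatenates a two-bit type, the name $q$ or $i$, a password, and a position in the content. The position has $|q|+2$ bits in a tree query and $\ell_j$ bits in a row query. If the query is well formed and the password is correct, $O$ returns the requested bit. Otherwise it returns zero.

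Each row of table $j$, applied to the first $\ell_j$ of $n_j$ variables, is a feature of size at most $4n_j$. A polynomial-time algorithm can compute $A(q)$ by starting at the root, whose password is empty, and walking down to $q$. In particular it can compute $\tilde g$.

We first show that a shallow circuit can make use of few cells. To *restrict* an $O$-gate to a list of cells means to make it answer zero on queries to all other cells.

**Lemma 8** *Fix the tables and a depth $d$. With probability one over the passwords, the following holds for all sufficiently large $r$. In every depth-$d$ $O$-circuit with size and number of variables at most $r$, each $O$-gate can be restricted to at most $r^5$ cells so that the output changes on at most a $1/r$ fraction of inputs.*

**Proof** Fix such a circuit $C$, and let $\mathcal E$ be the event that the conclusion fails for it. Only finitely many passwords matter. Suppose $\Pr[\mathcal E]\ge e^{-r^3}$. Lemma 7, with $T=6r$ and $\theta=\ln2$, gives an assignment $\pi$ to at most $9r^4$ passwords.

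Let $W_0$ contain the cells fixed by $\pi$, together with the $O(r^2)$ cells whose passwords have length at most $\log(2r^2)$. Obtain $W_t$ from $W_{t-1}$ by adding the children of its tree cells. For large $r$ we have $|W_d|\le3^d|W_0|\le r^5$. Form $C'$ by restricting every $O$-gate at level $t$ to $W_{t-1}$.

Condition on $\pi$ and fix an input $x$. By induction on $t$, the inputs to level $t$ of $C'$ depend only on passwords in $W_{t-1}$. If $C(x)\ne C'(x)$, consider a lowest gate at which the computations differ. At that gate, on some level $t$, the circuit $C'$ supplies the correct password of a cell outside $W_{t-1}$. Such a password is uniform and independent of the gate's inputs. Summing over gates gives

$$\Pr[C(x)\ne C'(x)\mid\pi]\le r\cdot\frac1{2r^2}.$$

A decision tree can choose a random $x$ and evaluate both circuits by reading at most $6r$ passwords. Conditional on $\mathcal E$ and $\pi$, their expected disagreement is therefore at most $1/r$. But every outcome in $\mathcal E$ has disagreement greater than $1/r$.

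Hence $\Pr[\mathcal E]<e^{-r^3}$. There are $2^{O(r\log r)}$ circuits, so a union bound and the Borel–Cantelli lemma finish the proof. □

Suppose the original circuit has size at most $s\le r$. We simplify each restricted gate as follows.

1. It accepts at most $r^5s$ tree queries. List them in a DNF.
2. Its fan-in matches the row queries of at most one table $j$, and then $n_j\le s$. Handle these queries by the AND of a gate for $g(iy)$ and a DNF checking the type, name and password against the list.
3. If $4^{\ell_j}\le s$, replace the gate for $g$ by a DNF for the whole table.

Call the resulting circuit $Q$. It has depth $O(d)$ and size $r^{O(1)}$. By the growth of the lengths, its remaining $g$-gates, if there are any, all refer to one table $j$, and

$$n_j\le s<4^{\ell_j}.\qquad(1)$$

We would like to replace $g$ by $\tilde g$ in $Q$. Since $Q$ may depend on the noise, some entries must be corrected first. We state this step in the generality needed for Theorem 6.

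Let $Z_w$, for $w\in\{0,1\}^*$, be independent random bit strings with finite ranges. At present $Z_w=(g(w),\tilde g(w))$. A *table gate* names two positions of $Z_w$, which give its *true* and *substitute* values on input $w$. For a circuit $Q$ with table gates, $Q(x)$ uses true values. For a set $H$, the circuit $Q_H$ uses true values when $w\in H$ and substitutes elsewhere. Define

$$\beta(Q)=\max_{x,H,z}\ \Pr\big[Q(x)\ne Q_H(x)\ \big|\ (Z_w)_{w\in H}=z\big].$$

This number is determined by the description of $Q$ and the distribution of $Z$.

**Lemma 9** *With probability one, the following holds for all sufficiently large $R$. For every $Q$ whose size, number of variables and named positions are at most $R$, there is a set $H$ of at most $2R^5$ strings such that*

$$\Pr_x[Q(x)\ne Q_H(x)]\le\beta(Q)+\frac2R.$$

**Proof** Fix $Q$, and let $\mathcal E$ be the event that no such $H$ exists. If $\Pr[\mathcal E]\ge e^{-R^3}$, apply Lemma 7 with $T=2R$ and $\theta=1/R$. Take $H$ to be the set fixed by $\pi$. Comparing $Q$ and $Q_H$ on a random input reads at most $2R$ variables. Their expected disagreement given $\mathcal E$ and $\pi$ is thus at most $e^{1/R}\beta(Q)\le\beta(Q)+2/R$, contradicting the definition of $\mathcal E$. Conclude as in Lemma 8. □

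We can now describe the learner. It takes $r\ge s$ to be a fixed polynomial in $s$. Apply Lemma 9 to $Q$ with $R=r^{O(1)}$ and $R\ge r$. After the true values on $H$ are written into lookup tables, $Q_H$ is a $\tilde g$-circuit of size at most $M=r^{O(1)}$.

The learner draws enough examples to estimate the errors of all $\tilde g$-circuits of size at most $M$ within $1/(2r)$. Polynomially many suffice, by Hoeffding's inequality and a union bound. It uses $A$ to find such a circuit with the fewest mistakes on the sample. Finally it replaces each $\tilde g$-gate by an $O$-circuit that walks down the tree. The running time is polynomial. For all large $s$, with probability at least $2/3$,

$$\text{error}\ \le\ \frac1r+\beta(Q)+\frac2R+\frac1r\ \le\ \beta(Q)+\frac4r.\qquad(2)$$

The finitely many smaller values of $s$ can be handled by collecting the whole truth table.

The last lemma says that the noise itself cannot be learned.

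**Lemma 10** *Let $j$ be large and $1\le\tau\le2^{\ell_j/10}$. Suppose that all answers to queries of length at most $\tau$ are fixed, except those for the row cells of table $j$. Suppose these cells have independent uniform passwords, and their entries differ from a fixed table independently, with probability between $2\varepsilon_j$ and $\frac12$. Then, except with probability $e^{-\tau}$, no assisted learner running in time $\tau$ learns every row to error $\varepsilon_j$.*

**Proof** Drop the subscript $j$. Regard each row, together with its password, as one random variable. Fix the learner and its advice, and let $\mathcal E$ be the event that it learns every row.

Consider the following test. Choose a random row $i$ and run the learner on it. Choose $m=\lceil200/\varepsilon\rceil$ random inputs, and accept if the hypothesis makes at most $\frac32\varepsilon m$ mistakes on them. This is a decision tree of depth at most $T=3m\tau$. For every outcome in $\mathcal E$, Chebyshev's inequality shows that it accepts with probability at least $\frac23\cdot0.98$.

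Suppose $\Pr[\mathcal E]\ge e^{-3\tau}$. Lemma 7, with $\theta=\ln2$, gives $\pi$ fixing at most $13m\tau^2=o(2^\ell)$ rows. Condition on $\pi$ alone. With probability $1-o(1)$, row $i$ is not fixed.

In that case, modify the experiment so that the cell of row $i$ always answers zero. The modified experiment is independent of this cell's password. It therefore differs from the original with probability at most $T2^{-n}=o(1)$.

Row $i$ is now seen only through at most $\tau$ examples and membership queries. With probability $1-o(1)$, the $m$ test inputs select distinct unseen entries. The hypothesis is independent of the noise in those entries, so its number of mistakes stochastically dominates $\mathrm{Bin}(m,2\varepsilon)$. By Chebyshev's inequality the test then accepts with probability at most $0.04$.

Thus the acceptance probability given $\pi$ is at most $0.05$. By Lemma 7 it is at most $0.1$ given $\mathcal E$ and $\pi$, a contradiction. Hence $\Pr[\mathcal E]<e^{-3\tau}$. Take a union bound over the fewer than $2^{\tau+1}$ descriptions of learners. □

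## 4 Proof of the Separation Theorems

The total influence $I(F)$ is the expected number of variables to which $F$ is sensitive at a uniform input. We use Boppana's theorem [Bop97]: an AND, OR, NOT circuit of depth $d$ and size $N\ge2$ has total influence $O(\log N)^{d-1}$.

**Proof of Theorem 4** Condition on $\tilde g$, on the other tables, and on all passwords except those of table $j$. The entries of $g$ in table $j$ differ from $\tilde g$ independently with probability $2\varepsilon_j$. Since $A$ depends only on $\tilde g$, Lemma 10 applies with $\tau=\lfloor2^{\ell_j/10}\rfloor$. By the Borel–Cantelli lemma, (b) holds with probability one at all sufficiently large $n_j$.

For (a), run the learner with $r=s$. If $Q$ has no table gates then $\beta(Q)=0$. Otherwise let $j$ satisfy (1) and write $\ell=\ell_j$.

Fix $x$ and the entries in a set $H$. Regard $Q(x)$ as a function $F$ of the remaining entries of $g$. A table gate with input wires $u$ can be expanded as

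$$\bigvee_{w\in\{0,1\}^{2\ell}}\big([u=w]\wedge g(w)\big).$$

By (1), the function $F$ has a circuit of depth $O(d)$ and size $2^{O(\ell)}$. Hence $I(F)\le\ell^{O(d)}$. Applying the noise one entry at a time shows that it changes $F$ with probability at most $\nu_jI(F)$. Therefore

$$\beta(Q)\le2\varepsilon_j\,\ell_j^{O(d)}=\ell_j^{-\omega(1)}.$$

By (1) we have $\log s<2\ell_j$, so $j$ tends to infinity with $s$. It follows that (2) is at most $1/\log^ks$ for large $s$. Almost every oracle thus satisfies both (a) and (b). □

**Proof of Theorem 5** Statement (b) follows as above.

Let the target belong to $\mathcal F_d[O]$, and suppose that $Q$ has table gates. Once $x$ is fixed, each restricted feature is a constant or a single entry of $g$. The function $F$ of the preceding proof now has depth $d$ and size at most $s$. Hence $I(F)=O(\log s)^{d-1}$, and (1) gives

$$\nu_jI(F)=O\!\left(\frac{\log^{d-1}s}{\ell_j^{d-2}}\right)=O(\log s).$$

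Write $F$ with values $\pm1$, and put $\rho=1-2\nu_j$. Since $\nu_j\le\frac14$, we have $\rho\ge e^{-4\nu_j}$. The Fourier expansion and Jensen's inequality give

$$\mathbb E[F(g)F(\tilde g)]=\sum_U\rho^{|U|}\hat F(U)^2\ge\rho^{I(F)}\ge s^{-a}$$

for a constant $a\ge1$ depending only on $d$. Thus $\beta(Q)\le\frac12-\frac12s^{-a}$. This also holds when $Q$ has no table gates, and $a$ does not depend on $r$. Taking $r=\lceil20s^a\rceil$ in (2) gives error at most $\frac12-\frac14s^{-a}$. □

**Proof of Theorem 6** We replace $\tilde g$ by a sequence of increasingly accurate public copies of $g$. Each copy requires a longer query than the one before.

Write $\varepsilon=(\log n)^{-a(n)}$, where $a(n)\to\infty$. Put $\ell=\lceil\log^2n\rceil$ and $\nu=(\log n)^{-\sqrt{a(n)}}$. At each length $n=n_j$, choose a uniform table $h_0$ on strings of length $2\ell$, and set

$$h_t=h_{t-1}\oplus e_t\quad(1\le t\le\ell),\qquad g=h_\ell.$$

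The entries of the $e_t$ are independent, and those of $e_t$ equal one with probability $\nu^t$.

Let $N_t=n^{2^t}$, and choose $n_{j+1}>N_\ell$. On strings of length $N_t$, define $\Gamma$ to be $h_t$ of the first $2\ell$ bits. On unused lengths let $\Gamma$ be zero. Keep the cells as before, with $A$ now the satisfiability problem for $\Gamma$-circuits. Add a third query type that returns $\Gamma$ without a password. Lemma 8 is unchanged, because $\Gamma$ is fixed before the passwords are drawn.

*The learner.* Take $r=s$ and simplify the target as before, writing out all tables with $4^{\ell_j}\le s$. If a table $j$ remains, it satisfies (1). Let $t$ be largest with $N_t\le s$. Then $t<\ell$, and $Q$ uses only $h_0,\ldots,h_t$ and $g$.

Set $Z_w=(h_0(w),\ldots,h_\ell(w))$. Each gate for $h_0,\ldots,h_t$ is its own substitute, and the substitute for $g$ is $h_{t+1}$. As $N_{t+1}\le s^2$, the circuit $Q_H$ supplied by Lemma 9 is a $\Gamma$-circuit of polynomial size and depth $O(d)$. The learner minimizes the sample error over such circuits. Its output has depth $O(d)$, and (2) still holds.

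To bound $\beta(Q)$, fix $x$, the variables $Z_w$ for $w\in H$, and all of $h_0,\ldots,h_t$. Expanding the table gates gives a circuit $F$ of depth $O(d)$ and size $2^{O(\ell)}$, with variables indexed by $w\notin H$, such that

$$Q_H(x)=F(e_{t+1}),\qquad Q(x)=F(e_{t+1}\oplus e').$$

Here $e'=e_{t+2}\oplus\cdots\oplus e_\ell$ has independent entries of mean $\mu\le2\nu^{t+2}$.

For $p\le\frac12$, let $I_p$ be the expected number of sensitive variables of $F$ when its inputs are independent with mean $p$. Such an input can be drawn by leaving each variable free with probability $2p$, setting the others to zero, and filling the free variables uniformly. Boppana's theorem for the restricted circuit gives $2pI_p\le\ell^{O(d)}$.

Give each variable an independent uniform time in $[0,1]$, and apply its entry of $e'$ at that time. At time $z$ the variables are independent with a common mean $p(z)\in[\nu^{t+1},\frac12]$. The expected number of changes in $F$ is

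$$\mu\int_0^1I_{p(z)}\,dz\le\nu\,\ell^{O(d)}=\ell^{-\omega(1)}.$$

This bounds $\beta(Q)$, and (a) follows as in Theorem 4.

*The lower bound.* Fix an integer $K\ge1$, and let $\tau=n^K$ with $n=n_j$ large. Then $\tau<N_{K+1}$ and $\tau\le2^{\ell/10}$. Queries of length at most $\tau$ to $\Gamma$ or to tree cells depend on table $j$ only through $h_0,\ldots,h_K$. Condition on these, on the other tables, and on all passwords except those of table $j$.

The entries of $g$ differ from $h_K$ independently, with probability between $\nu^{K+1}$ and $\frac12$. For large $n$ we have $\nu^{K+1}\ge2\varepsilon$, so Lemma 10 applies. The Borel–Cantelli lemma, applied for each of the countably many $K$, completes the proof. □

## 5 Application to learning

We first prove the upper bounds that match Theorems 4 and 5. Recall that, for fixed $b\ge2$, the parity of $L^{b-1}$ bits has a depth-$b$ circuit of size $2^{O(L)}$ [Has86].

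**Proof of Proposition 3** Fix $b\ge3$. For a constant $B$ to be chosen, set

$$L=\big\lceil\log s+(B/\varepsilon)^{1/(b-2)}\big\rceil,\qquad m=L^{b-1}.$$

The function $f_m$ has size $2^{O(L)}$, and its depth exceeds that of $f$ by at most $b$. Random examples of $f$ give random examples of $f_m$. In time $2^{O(L)}$ the weak learner obtains advantage $\gamma=2^{-c'L}$, where $c'\ge2$ does not depend on $B$.

With $B=cc'$ we have $m\ge c\log(1/\gamma)/\varepsilon$. Theorem 2 then gives error $\varepsilon$ in time $2^{O(L)}$, and repetition and testing restore the confidence. For part 1 choose $b\ge2+1/\delta$. For part 2 choose $b=d$. □

Next we show that, at any fixed depth, weak learning need not give even 51% accuracy.

**Corollary 11** *For every $d\ge2$ there is an oracle $O$ such that $\mathcal F_d[O]$ has a weak learner, but no polynomial-time assisted learner achieves error $\frac12-\gamma$ on it for any constant $\gamma>0$. For $d=2$, no assisted learner achieves this on DNF formulae over features in time $2^{o(s)}$.*

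**Proof** Use Theorem 5, with $\ell=n$ if $d=2$ and $\ell=\lceil(\log n)^{(d-1)/(d-2)}\rceil$ otherwise. We may assume $\gamma\le\frac14$. Let $f$ be a feature of size at most $4n$, and put $m=\lceil c\log(1/\gamma)/\varepsilon(n)\rceil$.

If $d=2$ then $m$ is constant, and $f_m$ is a DNF of size $O(n)$. If $d\ge3$ then $m=O(\log^{d-1}n)$, and $f_m$ belongs to $\mathcal F_d[O]$. By Theorem 2, the supposed learner would learn $f$ to error $\varepsilon(n)$ in time $2^{o(\ell)}$. This contradicts Theorem 5. □

Finally we consider natural proofs. For circuit classes containing $AC^0[p]$, Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16] turn a natural property against size $2^{\Omega(n)}$ into a polynomial-time learner with membership queries and inverse polynomial error. Whether this extends to weaker classes is discussed in [Kar24]. No relativizing proof can replace $AC^0[p]$ by $AC^0$.

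**Corollary 12** *There is an oracle $O$ such that $AC^0[O]$ has no quasipolynomial-time assisted learner with error $1/n$, although the following holds. For every depth $d$ there are $\delta>0$ and a probabilistic test, running in time $2^{O(n)}$ with oracle $O$, which accepts the truth table of every depth-$d$ $O$-circuit of size $2^{\delta n}$ with probability at least $2/3$, and always rejects all but a $2^{-\Omega(2^n)}$ fraction of truth tables.*

**Proof** Use Theorem 4 with $\varepsilon=1/n$ and $\ell=\lceil2^{\sqrt{\log n}}\rceil$. Statement (b) gives the lower bound.

Choose $\delta$ so that the learner of (a), with $s=2^{\delta n}$, runs within $2^{n/2}$ steps. The test runs it on examples drawn from the given truth table, and accepts if the hypothesis has error at most $\frac14$. There are at most $2^{O(n2^{n/2})}$ possible hypotheses. Each is this close to only a $2^{-\Omega(2^n)}$ fraction of truth tables. □
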